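\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathcal Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pex}{\mathbb P_{\rm exit}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}
\begin{frontmatter}

\title{Sharp Rates for Learning Exit Probabilities of Stochastic Dynamical Systems from Exit Indicators and Increments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A recent generative model for stochastic differential equations (SDEs) in bounded domains learns the one-step exit probability from binary exit indicators. The increments of surviving particles only train a separate generator. We determine what this separation costs. We consider nondegenerate SDEs with isotropic noise in a known smooth domain of $\mathbb R^d$, a fixed time step, and $M$ independent starting points with a known density bounded above and below. For Lipschitz coefficients, the minimax uniform error from the indicators is of order $(\log M/M)^{3/(6+d)}$. The increments do not improve this rate when both drift and noise are unknown. They improve it polynomially in two classes, in which we assume that the coefficients take their Brownian values on one small ball. Without drift, the rate becomes $M^{-1/2}$ for $d\le3$, although the noise amplitude is an unknown Lipschitz function. With gradient drift, constant noise and $d\ge2$, it becomes $(\log M/M)^{3/(5+d)}$. If the potential vanishes near the absorbing wall and $d\ge3$, the exponent rises to $3/(4+d)$. Upper and lower bounds match, logarithms included, and are proved for every H\"older smoothness $s\ge1$.
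\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

In plasma confinement and pollutant transport, particles follow an SDE until they reach a wall and are removed. A surrogate for such a system has to predict both where a particle moves and whether it is lost. Stochastic flow map learning \cite{chenxiu,liu} addresses the first task. Yang, Liu, del-Castillo-Negrete, Cao and Zhang \cite{yang} added the second. They train a classifier on starting points and exit indicators, and a diffusion model on the increments of the particles that stay. Their convergence theorem states that a Lipschitz-constrained minimizer of the cross-entropy converges uniformly to a Lipschitz exit probability. It gives no rate. This raises two questions. How fast can any classifier converge? And does the classifier lose anything by never seeing the increments?

Regression theory gives a first benchmark. The minimax uniform rate for a Lipschitz function is $(\log M/M)^{1/(2+d)}$ \cite{stone}. Peng \cite{peng} showed that Lipschitz-constrained least squares, with a small margin in the constraint, attains it for $d\le2$ and has worst-case rate $M^{-1/(2d)}$ for $d\ge3$. An exit probability, however, solves a parabolic equation, and regression on solutions of differential equations benefits from their smoothing \cite{nvw,kekkonen}.

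The closest work on increments concerns reflected diffusions observed at a fixed time lag. Gobet, Hoffmann and Rei\ss{} \cite{ghr} found the minimax rates for the coefficients in one dimension. They also observed that the invariant density determines the drift when the noise is known. Nickl \cite{nickl} obtained optimal rates for the transition operator of multidimensional diffusions in divergence form, and bounded information distances by a negative Sobolev norm of the coefficient. We use versions of both ideas. Rates faster than the usual nonparametric ones are also known for densities with a convolution structure \cite{frees} and for invariant densities under continuous observation \cite{dr}. For killed diffusions in one dimension, \cite{exitpairs} studies the recovery of coefficients from exit times and exit sides. These works do not compare indicators with increments as sources of information about the exit probability.

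We answer both questions under Assumption~\ref{ass}: nondegenerate isotropic noise, a known smooth domain, a fixed step, and independent starting points with known density. For coefficients of H\"older smoothness $s\ge1$, all rates have the form
\begin{equation}\label{rate}
r_M(\kappa):=\begin{cases}
(\log M/M)^{\frac{s+2}{2(s+2-\kappa)+d}},& d>2\kappa,\\
M^{-1/2}\log M,& d=2\kappa,\\
M^{-1/2},& d<2\kappa,
\end{cases}
\end{equation}
where $\kappa$ counts the derivatives gained from the increments. From the indicators alone, the minimax rate is $r_M(0)$ in every class of Table~\ref{tab}. This limits every classifier of the type used in \cite{yang}, whatever its architecture or loss. With the increments, the minimax rate is $r_M(\kappa)$, with $\kappa$ as in the table. The exponent for $\kappa=0$ agrees with Nickl's exponent for the transition operator. The improved rates are the main contribution.

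\begin{table}[ht]
\centering
\begin{tabular}{llccc}
\toprule
Class & $\kappa$ & $d=1$ & $d=2$ & $d=3$\\
\midrule
General, or divergence form & $0$ & $3/7$ & $3/8$ & $1/3$\\
Gradient drift, potential zero on a ball ($d\ge2$) & $1/2$ & -- & $3/7$ & $3/8$\\
Gradient drift, potential zero near the wall & $1$ & $1/2$ & $1/2$ & $3/7$\\
No drift, noise prescribed on a ball & $2$ & $1/2$ & $1/2$ & $1/2$\\
\bottomrule
\end{tabular}
\caption{The gain $\kappa$ and the exponent of $1/M$ in $r_M(\kappa)$ for Lipschitz coefficients. The gradient classes have constant noise. With indicators alone, every class has the exponents of the first row.}\label{tab}
\end{table}

The gain comes from an asymmetry between the two ends of a step. The exit probability is a function of the starting point, and it is two derivatives smoother than the coefficients. The density of the end point can be rougher, and then it displays a local change of the coefficients more clearly. A killed process has no invariant density from which to read this change. We use instead the ratio of a forward and a backward transition probability. Near the wall there are few survivors, and for gradient drifts this costs exactly half a derivative.

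Section~\ref{sec:setting} defines the data and the classes. Section~\ref{sec:upper} constructs the estimators and proves the upper bounds. Section~\ref{sec:lower} proves the matching lower bounds, and Section~\ref{sec:concl} lists what remains open.

\section{Problem setting}\label{sec:setting}

Consider the SDE
\begin{equation}\label{sde}
dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_0=x\in\D\subset\mathbb R^d,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion and $b$ is a positive scalar function. The particle is killed at its first exit time $\tau$ from $\D$. We write the generator as
\[
L=\mu^{-1}(\Delta+\beta\cdot\nabla),\qquad \mu=2/b^2,\quad \beta=\mu a,
\]
and take $\theta=(\mu,\beta)$ as the parameter. The Brownian value is $\theta_0=(1,0)$. Let $P_tg(x)=\E_x[g(X_t);\,\tau>t]$. For a time step $T$, the survival and exit probabilities are
\[
S:=P_T1,\qquad \Pex:=1-S.
\]
Objects attached to $\theta'$ carry a prime, and those attached to $\theta_0$ carry a superscript $0$.

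Particle $m$ starts at $x_m$ and runs for time $T$. We record $\gamma_m=1$ if it exits. Otherwise we record $\gamma_m=0$ and its end point $y_m$, which is equivalent to its increment. The place of exit is not recorded, and we set $y_m=x_m$ when $\gamma_m=1$. The two data sets are
\[
\mathcal S_{\rm ind}=\{(x_m,\gamma_m)\}_{m=1}^M,\qquad
\mathcal S_{\rm obs}=\{(x_m,y_m,\gamma_m)\}_{m=1}^M.
\]
Let $\mathcal C^s$ be the space of functions on $\overline\D$ whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$. Thus $s=1$ means Lipschitz coefficients, as in \cite{yang}.

\begin{assumption}\label{ass}
The numbers $T>0$, $s\ge1$ and $R\ge2$ are fixed and known.
\begin{itemize}
\item Domain: $\D$ is a known bounded connected open set with $C^\infty$ boundary.
\item Samples: the particles are independent, and the $x_m$ have a known density $\rho$ with $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$ on $\D$.
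\item Coefficients: $\theta$ lies in $\Theta:=\{\theta:\|\theta-\theta_0\|_{\mathcal C^s}\le R,\ \mu\ge1/R\}$.
\end{itemize}
\end{assumption}

Fix an open ball $B_0$ with $\overline{B_0}\subset\D$, and a compact set $K\subset\D\setminus\overline{B_0}$ with nonempty interior. We study $\Theta$ and four subclasses $\Theta_\kappa\subset\Theta$:
\begin{align*}
\Theta_0&:\quad \mu=e^{-V},\ \beta=\nabla V &&\text{(divergence form, $L=\dv(e^V\nabla\,\cdot\,)$)},\\
\Theta_{1/2}&:\quad \mu=1,\ \beta=\nabla V,\ V=0\text{ on }B_0 &&\text{(gradient drift)},\\
\Theta_1&:\quad \mu=1,\ \beta=\nabla V,\ V=0\text{ outside }K &&\text{(gradient drift in the interior)},\\
\Theta_2&:\quad \beta=0,\ V=0,\ \mu=1\text{ on }B_0 &&\text{(no drift)}.
\end{align*}
In each subclass, $P_t$ is self-adjoint in $L^2(\nu\,dx)$ with $\nu:=\mu e^V$. Its transition density is therefore $k_t(x,y)\nu(y)$ with $k_t$ symmetric. The weight $\nu$ is bounded above and below uniformly over the class.

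For a class $\Theta'\subset\Theta$, the minimax risks are
\[
\mathcal R^{\rm ind}_M(\Theta'),\ \mathcal R^{\rm obs}_M(\Theta'):=\inf_{\widehat F}\sup_{\theta\in\Theta'}\E_\theta\|\widehat F-\Pex\|_{L^\infty(\D)},
\]
where $\widehat F$ is any estimator based on $\mathcal S_{\rm ind}$, respectively $\mathcal S_{\rm obs}$. Throughout, $M$ is large. The positive constants $c,C$ depend only on the fixed quantities above and on fixed times $t>0$.

\section{Learning the exit probability from indicators and increments}\label{sec:upper}

We first describe how the killed semigroup responds to a change of the coefficients. We then treat the indicators and the increments in turn.

\subsection{Regularity and perturbation of the killed semigroup}

Put $p=2d+2$. Let $\Z^r=B^r_{\infty,\infty}(\D)$ be the H\"older--Zygmund space, which contains $\mathcal C^r$. Let $\varphi>0$ be the first Dirichlet eigenfunction of $\Delta$. It is smooth on $\overline\D$ and comparable to the distance to $\partial\D$. We use the following standard facts.
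\begin{itemize}
\item[(F1)] For $1<q<\infty$ and $j\in\{-1,0,1\}$, the Laplacian is an isomorphism from $W^{j+2,q}\cap W_0^{1,q}$ onto $W^{j,q}$. For $r>0$ it is an isomorphism from $\{u\in\Z^{r+2}:u|_{\partial\D}=0\}$ onto $\Z^r$ \cite{triebel,jk}.
\item[(F2)] The spaces $\Z^r$ and $W^{2,p}$ are algebras, and $W^{2,p}\subset C^1(\overline\D)$. On any set of diameter $h$, a function $u\in\Z^r$ is within $Ch^r\|u\|_{\Z^r}$ of a polynomial of degree at most $r$ \cite{triebel}.
\item[(F3)] If $u|_{\partial\D}=0$, then $\|u/\varphi\|_{W^{2,p}}\le C\|u\|_{W^{3,p}}$ and $\|u/\varphi\|_{\Z^r}\le C\|u\|_{\Z^{r+1}}$. This follows in boundary coordinates from $u(\bar x,x_d)/x_d=\int_0^1\partial_du(\bar x,tx_d)\,dt$.
\item[(F4)] The Dirichlet heat kernel satisfies $k^0_t(x,y)\ge c\,\varphi(x)\varphi(y)$ for fixed $t>0$ \cite{ds}.
\end{itemize}
Let $\A_z:=z\mu-\Delta-\beta\cdot\nabla$, with Dirichlet boundary conditions.

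\begin{lemma}\label{lem:reg}
There is $z_0\ge2$ such that the following hold for all $\theta\in\Theta$, with $\Gamma=\{z_0+re^{\pm3\pi i/4}:r\ge0\}$.

{\rm(a)} For $z\in\Gamma$ and $q\in\{2,p\}$,
\[
\|\A_z^{-1}f\|_{W_0^{1,q}}\le C|z|^C\|f\|_{W^{-1,q}},\qquad
\|\A_z^{-1}f\|_{W^{3,p}}\le C|z|^C\|f\|_{W^{1,p}}.
\]

{\rm(b)} For $t>0$ and $g\in L^2$,
\begin{equation}\label{contour}
P_tg=\frac1{2\pi i}\int_\Gamma e^{zt}\A_z^{-1}(\mu g)\,dz.
\end{equation}
This function vanishes on $\partial\D$, and $\|P_tg\|_{W^{3,p}}+\|P_tg\|_{\Z^{s+2}}\le C\|g\|_{2}$.

{\rm(c)} In each subclass $\Theta_\kappa$, we have $\|k_t(\cdot,y)\|_{W^{3,p}}\le C\varphi(y)$ and $k_t(x,y)\le C\varphi(x)\varphi(y)$.
\end{lemma}

\begin{proof}
For $z$ on or to the right of $\Gamma$,
\[
\Big|\int z\mu|u|^2+|\nabla u|^2\Big|\ge2^{-1/2}\int z_0\mu|u|^2+|\nabla u|^2.
\]
For large $z_0$, half of the right side dominates $|\int(\beta\cdot\nabla u)\bar u|$. The Lax--Milgram lemma gives (a) for $q=2$. The same bounds show that $L$ is sectorial, and \eqref{contour} is the usual formula for its semigroup. If $u=\A_z^{-1}f$, then
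\[
\Delta u=z\mu u-\dv(\beta u)+u\dv\beta-f.
\]
By (F1), $\|u\|_{W^{1,q}}\le C(|z|\,\|u\|_q+\|f\|_{W^{-1,q}})$. Finitely many Sobolev embeddings raise $q$ from $2$ to $p$. Since $\mu$ and $\beta$ are Lipschitz, two more applications of (F1) give the $W^{3,p}$ bound.

By \eqref{contour}, each $u_j=L^jP_tg$ satisfies $\|u_j\|_{W_0^{1,2}}\le C_j\|g\|_2$. Moreover $\Delta u_j=\mu u_{j+1}-\beta\cdot\nabla u_j$. Applying (F1) and (F2) repeatedly to these equations proves (b).

By (b), $|P_tg(y)|\le C\varphi(y)\|g\|_2$, so $\|k_t(\cdot,y)\|_2\le C\varphi(y)$. Now (c) follows from (b) and $k_t(\cdot,y)=P_{t/2}k_{t/2}(\cdot,y)$.
\end{proof}

Since $e^{zt}$ decays exponentially along $\Gamma$, the factors $|z|^C$ are harmless in every integral below.

\begin{lemma}\label{lem:pert}
Let $\theta,\theta'\in\Theta$. Let $\Psi=(\Psi_\mu,\Psi_\beta)$ solve $\Delta\Psi=\theta'-\theta$ componentwise, with $\Psi=0$ on $\partial\D$. For $g\in W^{2,p}$ and $u=P_tg$,
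\begin{equation}\label{pert}
P_t'g-P_tg=\Psi_\mu\,Lu-\Psi_\beta\cdot\nabla u+\mathcal E,\qquad
\|\mathcal E\|_{W_0^{1,q}}\le C\|\Psi\|_q\|g\|_{W^{2,p}}\quad(q=2,p).
\end{equation}
In particular, $\|P_t'g-P_tg\|_\infty\le C\|\Psi\|_\infty\|g\|_{W^{2,p}}$.
\end{lemma}

\begin{proof}
Put $u_z=\A_z^{-1}(\mu g)$, $u_z'=(\A_z')^{-1}(\mu'g)$ and $\omega_z=(g-zu_z,\nabla u_z)$. Subtracting the two equations gives
\begin{equation}\label{resolvent}
\A_z'(u_z'-u_z)=\omega_z\cdot(\theta'-\theta).
\end{equation}
By Lemma~\ref{lem:reg}, $\|\omega_z\|_{W^{2,p}}\le C|z|^C\|g\|_{W^{2,p}}$. The function $e_z=u_z'-u_z+\omega_z\cdot\Psi$ vanishes on $\partial\D$ and solves
\[
\A_z'e_z=-\dv\Big(2\sum_j\Psi_j\nabla\omega_{z,j}+(\omega_z\cdot\Psi)\beta'\Big)+\Psi\cdot\Delta\omega_z+(z\mu'+\dv\beta')\,\omega_z\cdot\Psi,
\]
where $j$ runs over the $d+1$ components. The right side has $W^{-1,q}$ norm at most $C|z|\,\|\Psi\|_q\|\omega_z\|_{W^{2,p}}$. For the term $\Psi\cdot\Delta\omega_z$ we use that a product of an $L^q$ and an $L^p$ function lies in $W^{-1,q}$, because $p>\max(d,2)$. Lemma~\ref{lem:reg}(a) now bounds $e_z$. Finally, integrate along $\Gamma$ and use $\frac1{2\pi i}\int_\Gamma e^{zt}\omega_z\,dz=(-Lu,\nabla u)$.
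\end{proof}

\subsection{Learning from the exit indicators}

Let $w$ be either $1$ or $\varphi$, and let $n$ be bounded. We call i.i.d.\ pairs $(\xi_m,Z_m)\in[0,C]\times\D$ a \emph{sample of $n$ with weight $w$} if $\E[\xi_mg(Z_m)]=\int_\D g\,n\,w$ for all bounded $g$. Suppose $g_1,\dots,g_J$, $J\ge2$, satisfy $|g_j|\le U$ and $\int g_j^2w\le v$. Bernstein's inequality then gives
\begin{equation}\label{bern}
\E\max_{j}\Big|\frac1M\sum_m\xi_mg_j(Z_m)-\int g_jnw\Big|\le C\Big(\sqrt{\frac{v\log J}M}+\frac{U\log J}M\Big).
\end{equation}
The next lemma is the classical local polynomial bound, with a weight added.

\begin{lemma}\label{lem:pilot}
Suppose $\|n\|_{\Z^\sigma}\le C$ with $\sigma\ge1$. Let $h=(\log M/M)^{1/(2\sigma+d)}$ if $w=1$, and $h=(\log M/M)^{1/(2\sigma+d+1)}$ if $w=\varphi$. A sample of $n$ with weight $w$ yields an estimator $\widehat n$ with $\E\|\widehat n-n\|_\infty\le Ch^\sigma$.
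\end{lemma}

\begin{proof}
Take a maximal $h$-separated set among the points at distance at least $h$ from $\partial\D$. Its Voronoi cells $A\subset\D$ have diameter at most $Ch$. Each contains a ball of radius $h/2$ on which $w\ge c\,w_A$, where $w_A=\sup_Aw$. Let $e_{A,j}$ be an orthonormal basis in $L^2(A,w\,dx)$ of the polynomials of degree at most $\sigma$, extended by zero. Equivalence of norms on polynomials gives $|e_{A,j}|\le C(h^dw_A)^{-1/2}$. Define
\[
\widehat n=\sum_{A,j}\Big(\frac1M\sum_m\xi_me_{A,j}(Z_m)\Big)e_{A,j}.
\]
Its mean is the orthogonal projection of $n$. This projection is bounded on $L^\infty$ and reproduces polynomials, so the bias is $O(h^\sigma)$ by (F2). In both cases $\log M/(Mh^dw_A)\le Ch^{2\sigma}$. Applying \eqref{bern} to the coefficients bounds the expected fluctuation by $C(h^\sigma+h^{2\sigma})$.
\end{proof}

The pairs $(\gamma_m/\rho(x_m),x_m)$ are a sample of $\Pex$ with weight $1$. By Lemma~\ref{lem:reg}(b), we may take $\sigma=s+2$. Hence
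\begin{equation}\label{indupper}
\mathcal R_M^{\rm ind}(\Theta)\le Cr_M(0).
\end{equation}

\subsection{Learning from the non-exit increments}

In this subsection $\kappa\in\{1/2,1,2\}$, and $d\ge2$ if $\kappa=1/2$. We set
\[
(\ell,w)=(1,\varphi),\ (1,1),\ (2,1)\qquad\text{for }\kappa=1/2,\ 1,\ 2,\text{ respectively}.
\]
Fix a nonzero $\chi\in C_c^\infty(B_0)$ with $\chi\ge0$. Define the backward and forward transition functions
\[
Q(x)=P_T\chi(x),\qquad N(y)=\int\chi(x)k_T(x,y)\nu(y)\,dx.
\]
Since $k_T$ is symmetric and $\nu=1$ on $B_0$, they satisfy
\begin{equation}\label{ratio}
N=\nu\,Q.
\end{equation}
Both are accessible from the data. The pairs
\begin{equation}\label{samples}
\Big(\frac{(1-\gamma_m)\chi(x_m)}{\rho(x_m)},\,y_m\Big)\quad\text{and}\quad
\Big(\frac{(1-\gamma_m)\chi(y_m)}{\rho(x_m)},\,x_m\Big)
\end{equation}
are samples with weight $w$ of $N/w$ and $Q/w$, respectively. By Lemma~\ref{lem:reg}(b), (F2), (F3) and \eqref{ratio}, these two functions are bounded in $\Z^{s+2-\ell}$. We also have
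\begin{equation}\label{hopf}
Q\ge c\,\varphi\qquad\text{uniformly over }\Theta.
\end{equation}
Indeed, $Q/\varphi>0$ on $\overline\D$ by the strong maximum principle and Hopf's lemma. The set $\Theta$ is compact in the uniform norm. The map $\theta\mapsto Q\in C^1(\overline\D)$ is continuous by Lemmas~\ref{lem:reg}(b) and~\ref{lem:pert}.

We will measure errors in $N$ and $Q$ through their potentials. Let $E$ be the Newtonian fundamental solution of $-\Delta$ on $\mathbb R^d$, and put $E_2=E$ and $E_1=\nabla E$. Fix an open cube $\mathcal B\supset\overline\D$. For bounded $f$ on $\D$, define
\[
|f|_\ell:=\|E_\ell*(f1_\D)\|_{L^\infty(\mathcal B)}.
\]
Lemma~\ref{lem:mult} collects the properties of these norms. Lemma~\ref{lem:stab} shows that they control the exit probability, and Lemma~\ref{lem:pot} shows how well they can be controlled from data.

\begin{lemma}\label{lem:mult}
Let $f$ be bounded and $\eta\in W^{2,p}(\D)$. Then
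\[
|\eta f|_\ell\le C\|\eta\|_{W^{2,p}}|f|_\ell,\qquad \Big|\int_\D\eta f\Big|\le C\|\eta\|_{W^{2,p}}|f|_2.
\]
The Dirichlet solutions of $\Delta v=f$ and $\Delta v=\nabla f$ satisfy $\|v\|_\infty\le2|f|_2$ and $\|v\|_\infty\le2|f|_1$, respectively.
\end{lemma}

\begin{proof}
Extend $\eta$ with compact support in $\mathcal B$ and comparable norm. Let $u=E*(f1_\D)$. Then
\[
\eta f1_\D=-\Delta(\eta u)+2\nabla\eta\cdot\nabla u+u\Delta\eta=-\Delta(\eta u)+2\dv(u\nabla\eta)-u\Delta\eta.
\]
Both $E$ and $\nabla E$ are locally in $L^{p/(p-1)}$. For $\ell=2$, convolve the last expression with $E$. For $\ell=1$, first subtract a constant from $u$ so that $\|u\|_{W^{1,\infty}(\mathcal B)}\le C|f|_1$, and then convolve the middle expression with $\nabla E$. The second bound follows from $\int_\D\eta f=-\int u\Delta\eta$. For the last claim, $v+E_\ell*(f1_\D)$ is harmonic in $\D$, and the maximum principle applies.
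\end{proof}

\begin{lemma}\label{lem:stab}
For $\theta,\theta'\in\Theta_\kappa$,
\[
\|S'-S\|_\infty\le C\big(|(N'-N)/w|_\ell+|(Q'-Q)/w|_\ell\big).
\]
\end{lemma}

\begin{proof}
\emph{Gradient drift.} Lemmas~\ref{lem:pert} and~\ref{lem:mult} give $\|S'-S\|_\infty\le C|V'-V|_1$. By \eqref{ratio}, $V=\log(N/\varphi)-\log(Q/\varphi)$. Hence
\[
V'-V=\eta_N\frac{N'-N}\varphi-\eta_Q\frac{Q'-Q}\varphi,\qquad
\eta_N=\int_0^1\frac{\varphi\,dr}{(1-r)N+rN'},
\]
and $\eta_Q$ is defined in the same way from $Q,Q'$. By (F3) and \eqref{hopf}, both factors are bounded in $W^{2,p}$. Lemma~\ref{lem:mult} proves the claim for $\kappa=1/2$. For $\kappa=1$, multiply the identity by a fixed $\zeta\in C_c^\infty(\D)$ equal to $1$ on $K$. The left side is unchanged, and $\zeta\eta_N/\varphi$ and $\zeta\eta_Q/\varphi$ are bounded in $W^{2,p}$.

\emph{No drift.} Put $f=Q(\mu'-\mu)$. We first show that
\begin{equation}\label{weighted}
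\|Q'-Q\|_\infty+\|S'-S\|_\infty\le C|f|_2.
\end{equation}
If $v$ is the Dirichlet solution of $-\Delta v=F$, then $(\A_z')^{-1}F=v-z(\A_z')^{-1}(\mu'v)$. Lemmas~\ref{lem:reg}(a) and~\ref{lem:mult} therefore give
\[
\|(\A_z')^{-1}F\|_\infty\le C|z|^C|F|_2.
\]
Let $g\in W^{3,p}$ vanish on $\partial\D$. Then $g-zu_z$ vanishes there too. By (F3) and \eqref{hopf}, $\|(g-zu_z)/Q\|_{W^{2,p}}\le C|z|^C\|g\|_{W^{3,p}}$. The right side of \eqref{resolvent} equals $f\,(g-zu_z)/Q$, so Lemma~\ref{lem:mult} yields
\begin{equation}\label{vanishing}
\|P_t'g-P_tg\|_\infty\le C|f|_2\|g\|_{W^{3,p}}.
\end{equation}
The choice $g=\chi$ bounds $Q'-Q$. The function $1$ does not vanish on $\partial\D$, so for $S$ we take $t=T/2$ and write
\[
S'-S=(P_t'-P_t)P_t1+P_t'(P_t'1-P_t1).
\]
The first term is covered by \eqref{vanishing}. For the second, use \eqref{resolvent} with $g=1$ and the symmetry of $\A_z'$ in the bilinear pairing:
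\[
P_t'(P_t'1-P_t1)(x)=\frac1{2\pi i}\int_\Gamma e^{zt}\int_\D f\,(1-z\A_z^{-1}\mu)\,\frac{v_z}{Q}\,dy\,dz,\qquad
v_z=(\A_z')^{-1}\big(\mu'k_t'(x,\cdot)\big).
\]
Here $v_z$ vanishes on $\partial\D$ and $\|v_z\|_{W^{3,p}}\le C|z|^C$. So the factor multiplying $f$ has $W^{2,p}$ norm at most $C|z|^C$. Lemma~\ref{lem:mult} completes the proof of \eqref{weighted}.

By \eqref{ratio}, $f=(N'-N)-\mu'(Q'-Q)$. Approximate the Lipschitz function $\mu'$ uniformly within $\epsilon$ by a function of $W^{2,p}$ norm at most $C_\epsilon$. Lemma~\ref{lem:mult} gives
\[
|f|_2\le|N'-N|_2+C_\epsilon|Q'-Q|_2+C\epsilon\|Q'-Q\|_\infty.
\]
For a small fixed $\epsilon$, \eqref{weighted} absorbs the last term into the left side. A second use of \eqref{weighted} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:pot}
Suppose $\|n\|_{\Z^{s+2-\ell}}\le C$, and let $Y=E_\ell*(n1_\D)$. A sample of $n$ with weight $w$ yields an estimator $\widehat Y$ with $\E\|\widehat Y-Y\|_{L^\infty(\mathcal B)}\le Cr_M(\kappa)$.
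\end{lemma}

\begin{proof}
The bandwidth in Lemma~\ref{lem:pilot} is
\begin{equation}\label{band}
h=(\log M/M)^{1/(2(s+2-\kappa)+d)},
\end{equation}
and $\E\|\widehat n-n\|_\infty\le Ch^{s+2-\ell}$. We use $\widehat n$ only where $E_\ell/w$ is singular. Put
\[
\Omega_x=\{y\in\D:|x-y|>h,\ |x-y|\,w(y)>h^2\},\qquad g_x=\frac{E_\ell(x-\cdot)}{w}1_{\Omega_x},
\]
\begin{equation}\label{Yhat}
\widehat Y(x)=\frac1M\sum_m\xi_mg_x(Z_m)+\int_{\D\setminus\Omega_x}E_\ell(x-y)\widehat n(y)\,dy.
\end{equation}
We use this formula on a dyadic grid in $\overline{\mathcal B}$ with mesh comparable to $1/M$, and extend it by the nearest grid value. Since $n$ is bounded, $Y$ is H\"older continuous with exponent $3/4$, so the extension costs $O(M^{-3/4})$. The first term of \eqref{Yhat} is unbiased for $\int_{\Omega_x}E_\ell(x-y)n(y)\,dy$.

\emph{Case $d\ge2\kappa$.} Here $|E_\ell(y)|\le C|y|^{\ell-d}$. We claim that
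\begin{equation}\label{three}
\int_{\D\setminus\Omega_x}|E_\ell(x-y)|\,dy\le Ch^\ell,\qquad
|g_x|\le Ch^{2\kappa-\ell-d},\qquad
\int|g_x|^2w\le C\begin{cases}h^{2\kappa-d},&d>2\kappa,\\ \log M,&d=2\kappa.\end{cases}
\end{equation}
For $w=1$ we have $\kappa=\ell$ and $\Omega_x=\D\setminus\overline{B(x,h)}$, and the claim is immediate.

For $w=\varphi$, the definition of $\Omega_x$ gives $|g_x(y)|\le Ch^{-2}|x-y|^{2-d}\le Ch^{-d}$. Consider the shell $r<|x-y|\le2r$ with $r=2^jh$, $j\ge0$. Because the boundary is smooth, the part of the shell where $\varphi\le u$ has volume at most $Cr^{d-1}u$. The shell therefore contributes at most $Ch^2/r=C2^{-j}h$ to the first integral. Splitting dyadically in the value of $\varphi\ge h^2/(2r)$, it contributes at most $Cr^{1-d}(1+j)$ to the last integral. Both series converge geometrically since $d\ge2$. The ball $B(x,h)$ adds $Ch$ to the first integral. This proves \eqref{three}.

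The second term of \eqref{Yhat} thus has expected uniform error $O(h^{s+2})$. By \eqref{bern} and \eqref{band}, the first term has expected maximal error $O(h^{s+2}+h^{2s+4-\ell})$ if $d>2\kappa$, and $O(M^{-1/2}\log M)$ if $d=2\kappa$. All these quantities are $O(r_M(\kappa))$.

\emph{Case $d<2\kappa$.} Now $w=1$, $\kappa=\ell$ and $d\le3$. The second term has expected uniform error $O(h^{s+2}\log M)=o(M^{-1/2})$. On bounded sets, the function $E_\ell1_{\{|\cdot|>h\}}$ is bounded in $L^{5/2}$ and has bounded variation, uniformly in $h$. Interpolating between $L^1$ and $L^{5/2}$ gives
\[
\|g_x\|_2\le C,\qquad \|g_x-g_{x'}\|_2\le C|x-x'|^{1/6}.
\]
Also $|g_x|\le C/h\le CM^{1/3}$. Link each grid point to its ancestors in the coarser dyadic grids, and apply \eqref{bern} to the $O(2^{jd})$ links of level $j$. The expected maximal error of the first term is at most
\[
C\sum_{0\le j\le\log_2M}\Big(2^{-j/6}\sqrt{\frac{j+1}M}+\frac{(j+1)M^{1/3}}M\Big)\le CM^{-1/2}.\qedhere
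\]
\end{proof}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, $\mathcal R^{\rm obs}_M(\Theta)\le\mathcal R^{\rm ind}_M(\Theta)\le Cr_M(0)$. Moreover,
\[
\mathcal R_M^{\rm obs}(\Theta_\kappa)\le Cr_M(\kappa)
\]
for $\kappa\in\{0,1,2\}$ in every dimension, and for $\kappa=1/2$ when $d\ge2$.
\end{theorem}

\begin{proof}
The first claim and the case $\kappa=0$ follow from \eqref{indupper}. In the other cases, apply Lemma~\ref{lem:pot} to the two samples \eqref{samples}, obtaining $\widehat Y_N$ and $\widehat Y_Q$. Let $\widehat\theta$ minimize
\begin{equation}\label{crit}
\mathcal L(\theta'):=\|E_\ell*(1_\D N'/w)-\widehat Y_N\|_{L^\infty(\mathcal B)}+\|E_\ell*(1_\D Q'/w)-\widehat Y_Q\|_{L^\infty(\mathcal B)}
\end{equation}
over $\theta'\in\Theta_\kappa$. A measurable minimizer exists because $\Theta_\kappa$ is compact and $\mathcal L$ is continuous in the uniform norm. By Lemma~\ref{lem:stab} and the triangle inequality, the exit probability of $\widehat\theta$ has uniform error at most $C(\mathcal L(\widehat\theta)+\mathcal L(\theta))\le2C\mathcal L(\theta)$. Lemma~\ref{lem:pot} gives $\E\mathcal L(\theta)\le Cr_M(\kappa)$.
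\end{proof}

\subsection{Summary of the workflow}

Algorithm~\ref{alg} collects the steps. It requires knowledge of the class $\Theta_\kappa$, and we make no claim about the cost of the minimization.

\begin{algorithm}[ht]
\caption{Estimating the exit probability from increments, $\kappa\in\{1/2,1,2\}$}\label{alg}
\begin{algorithmic}[1]
\State Form the forward and backward samples \eqref{samples}.
\State Fit local polynomials to each sample with the bandwidth \eqref{band}.
\State Compute the potentials $\widehat Y_N$ and $\widehat Y_Q$ from \eqref{Yhat}.
\State Minimize \eqref{crit} over $\Theta_\kappa$.
\State Return the exit probability of the fitted SDE.
\end{algorithmic}
\end{algorithm}

\section{Lower bounds}\label{sec:lower}

We perturb Brownian motion so that the function $\Psi$ of Lemma~\ref{lem:pert} is a small bump. The next lemma bounds the information that each data set carries about such a perturbation. Its last term is the extra information in the increments.

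\begin{lemma}\label{lem:info}
Let $\theta$ belong to one of the classes $\Theta_\kappa$. Let $\Delta\Psi=\theta-\theta_0$ with $\Psi=0$ on $\partial\D$, and put $I=\int_\D(\Psi_\mu^2+|\Psi_\beta|^2/\varphi)$. The Kullback--Leibler divergences of the laws of $\mathcal S_{\rm ind}$ and $\mathcal S_{\rm obs}$ under $\theta$ from their laws under $\theta_0$ satisfy
\[
{\rm KL}_{\rm ind}\le CMI,\qquad {\rm KL}_{\rm obs}\le CM\Big(I+\int_\D(\nu-1)^2\varphi\Big).
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pert} with base point $\theta_0$. The function $\Delta P_t^0g$ is bounded by $C\varphi\|g\|_2$, by Lemma~\ref{lem:reg}(b). Hardy's inequality gives $\|\mathcal E/\varphi\|_2\le C\|\mathcal E\|_{W_0^{1,2}}$. Hence
\begin{equation}\label{hardy}
\int_\D(P_tg-P_t^0g)^2/\varphi\le CI\|g\|_{W^{2,p}}^2.
\end{equation}
We bound each divergence by $M$ times the $\chi^2$ divergence of one observation. For the indicators, the latter is
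\[
\int\rho\,\frac{(S-S^0)^2}{S^0(1-S^0)}.
\]
Since $S^0\ge c\varphi$ and $1-S^0\ge c$, it is at most $CI$ by \eqref{hardy}.

For the full data, the exit event again contributes at most $CI$. Write $k_T\nu-k_T^0=(k_T-k_T^0)\nu+k_T^0(\nu-1)$. By (F4) and Lemma~\ref{lem:reg}(c), the survivors contribute at most
\[
C\iint\frac{(k_T-k_T^0)^2(x,y)}{\varphi(x)\varphi(y)}\,dx\,dy+C\int(\nu-1)^2\varphi.
\]
With $t=T/2$, symmetry and the Chapman--Kolmogorov equation give
\begin{align*}
(k_T-k_T^0)(x,y)={}&\big[(P_t-P_t^0)k_t(\cdot,y)\big](x)+\big[(P_t-P_t^0)k_t^0(\cdot,x)\big](y)\\
&-\int k_t^0(x,u)\,(\nu(u)-1)\,k_t(u,y)\,du.
\end{align*}
By \eqref{hardy} and Lemma~\ref{lem:reg}(c), each of the first two terms contributes at most $CI$ to the double integral. The third is bounded by $C\varphi(x)\varphi(y)\int|\nu-1|\varphi^2$, so it contributes at most $C\int(\nu-1)^2\varphi$.
\end{proof}

We use the following testing bound \cite[Theorems 2.2 and 2.5]{tsybakov}. Suppose the exit probabilities of $\theta_0,\theta_1,\dots,\theta_J$ are pairwise at uniform distance at least $\delta$. Suppose also that the data law of each $\theta_j$ has divergence at most $\frac1{20}\log(J+1)$ from that of $\theta_0$. Then the minimax risk is at least $c\delta$, with $c$ an absolute constant.

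\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, the following hold.

{\rm(a)} In every dimension, $\mathcal R_M^{\rm ind}(\Theta_\kappa)\ge c\,r_M(0)$ for each $\kappa\in\{0,1/2,1,2\}$.

{\rm(b)} We have $\mathcal R_M^{\rm obs}(\Theta_\kappa)\ge c\,r_M(\kappa)$ for $\kappa\in\{0,1,2\}$ in every dimension, and for $\kappa=1/2$ when $d\ge2$.

\noindent In particular, both risks over $\Theta$ are at least $c\,r_M(0)$, and all bounds in Theorem~\ref{thm:upper} are sharp.
\end{theorem}

\begin{proof}
\emph{The alternatives.} The function $\Delta S^0=\partial_tP_t^01|_{t=T}$ is strictly negative in $\D$, by the strong maximum principle. So $\nabla S^0$ cannot vanish on an open set. Choose a ball $O\subset K$ and a unit vector $e$ such that $|\Delta S^0|\ge c$ and $|e\cdot\nabla S^0|\ge c$ on $O$. Let $\psi\in C_c^\infty(B(0,1))$ equal $1+e\cdot x$ for $|x|\le1/2$.

Let $\mathcal H$ be a single scale or a finite set of dyadic scales, and let $\bar h=\max\mathcal H$. For an amplitude $\lambda>0$ and a center $x_*$, define
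\begin{align*}
\kappa=2:&\quad \Phi=\lambda\sum_{h\in\mathcal H}\psi\Big(\frac{\cdot-x_*}h\Big),\qquad \mu=1+\Delta\Phi;\\
\kappa\le1:&\quad \Phi=\lambda\sum_{h\in\mathcal H}h\,\psi\Big(\frac{\cdot-x_*}h\Big),\qquad V=\Delta\Phi.
\end{align*}
The centers are chosen so that the balls $B(x_*,\bar h)$ are disjoint and lie in $O$. In each case below, $\lambda\sum_hh^{-s-2}\le C\varepsilon$. The resulting parameters therefore lie in $\Theta_\kappa$ when $\varepsilon$ is a small constant.

For $\kappa=2$ we have $\Psi=(\Phi,0)$, and for $\kappa\in\{1/2,1\}$ we have $\Psi=(0,\nabla\Phi)$. For $\kappa=0$ we use only a single scale $h$, with $\lambda=\varepsilon h^{s+2}$. Then $\Psi_\beta=\nabla\Phi$. Also $e^{-V}-1=-\Delta\Phi+O(V^2)$ and $V^2\le C\lambda^2h^{-2}\le C\lambda h$. Hence $\|\Psi_\mu\|_q\le C\lambda h^{1+d/q}$ for $2\le q\le\infty$.

In all cases $\|\Psi\|_q\le C\lambda\bar h^{d/q}$ for $q=2,p$. By Lemma~\ref{lem:pert}, an alternative changes $S$ at its own center by at least $c\lambda|\mathcal H|-C\lambda\bar h^{d/p}$. At every other center it changes $S$ by at most $C\lambda\bar h^{d/p}$. When $\bar h$ is small, the alternatives and $\theta_0$ are therefore pairwise separated by
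\[
\delta=c\lambda|\mathcal H|.
\]
For a single scale, Lemma~\ref{lem:info} gives
\begin{equation}\label{KL}
{\rm KL}_{\rm ind}\le CM\lambda^2h^d,\qquad {\rm KL}_{\rm obs}\le CM\lambda^2h^{d-2\kappa}\quad(\kappa=0,1,2).
\end{equation}
Indeed $I\le C\lambda^2h^d$. Moreover, $\nu=1$ for $\kappa=0$, while $|\nu-1|\le C\lambda h^{-\kappa}1_{B(x_*,h)}$ for $\kappa=1,2$.

\emph{Indicators.} Take $h=(\log M/M)^{1/(2s+4+d)}$, $\lambda=\varepsilon h^{s+2}$, and $J\ge ch^{-d}$ centers. Then ${\rm KL}_{\rm ind}\le C\varepsilon^2\log M$, while $\log J\ge c\log M$. For small $\varepsilon$, the testing bound proves (a).

\emph{Full data, $\kappa\in\{0,1,2\}$ and $d>2\kappa$.} Repeat this argument with $h$ from \eqref{band} and the second bound in \eqref{KL}.

\emph{Full data, $d<2\kappa$.} Take one center, a small fixed $h$, and $\lambda=\varepsilon M^{-1/2}$. Then ${\rm KL}_{\rm obs}\le C\varepsilon^2$ and $\delta=c\varepsilon M^{-1/2}$.

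\emph{Full data, $\kappa\in\{1,2\}$ and $d=2\kappa$.} Put
\[
j_0=\Big\lfloor\frac{\log_2M}{4s+8}\Big\rfloor,\qquad \mathcal H=\{2^{-j}:j_0\le j\le2j_0\},\qquad \lambda=\varepsilon M^{-1/2}.
\]
Then $\lambda\sum_hh^{-s-2}\le C\varepsilon$, and there is room for $J\ge c2^{j_0d}$ centers. Since $\Delta\psi$ is supported in $\{1/2\le|x|\le1\}$, the terms of $\Delta\Phi$ live on disjoint annuli. Thus
\[
\int(\nu-1)^2\le C\lambda^2\sum_{h\in\mathcal H}h^{d-2\kappa}=C\lambda^2(j_0+1).
\]
Also $I\le C\lambda^2$, so ${\rm KL}_{\rm obs}\le C\varepsilon^2\log J$. The separation is $\delta=c\lambda(j_0+1)\ge c\varepsilon M^{-1/2}\log M$.

\emph{Full data, $\kappa=1/2$ and $d\ge2$.} We move the bumps to the wall. By Hopf's lemma, $\nabla S^0\ne0$ on $\partial\D$. Replace $O$ by the part of $\D$ near a boundary point, disjoint from $B_0$, and choose $e$ with $|e\cdot\nabla S^0|\ge c$ there. Take $h$ from \eqref{band}, $\lambda=\varepsilon h^{s+2}$, and $J\ge ch^{1-d}$ centers at distance $2h$ from $\partial\D$. The separation argument is unchanged. On each bump $\varphi$ is comparable to $h$, so
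\[
I\le C\lambda^2h^{d-1},\qquad \int(\nu-1)^2\varphi\le C(\lambda/h)^2h^{d+1}=C\lambda^2h^{d-1}.
\]
Hence ${\rm KL}_{\rm obs}\le C\varepsilon^2\log M$. Since $d\ge2$, we have $\log J\ge c\log M$, and the testing bound gives $c\,r_M(1/2)$.
\end{proof}

The lower bounds pass to any larger class of SDEs, such as one with matrix-valued noise. They also remain valid when $\rho$ is unknown.

\section{Conclusion}\label{sec:concl}

Under Assumption~\ref{ass}, the uniform convergence in \cite{yang} can be improved to the rate $r_M(0)$ by a suitable estimator based on the indicators, and no such estimator does better. Training the exit model apart from the increments loses nothing in rate for general coefficients or for diffusions in divergence form. It loses a power of $M$ in $\Theta_1$, in $\Theta_2$, and, for $d\ge2$, in $\Theta_{1/2}$. For example, in three dimensions with no drift and Lipschitz noise, uniform accuracy $\epsilon$ requires of order $\epsilon^{-3}\log(1/\epsilon)$ indicators. It requires only of order $\epsilon^{-2}$ steps when their end points are kept.

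Several questions are left open. The improved upper bounds use the ball $B_0$ in \eqref{ratio} and the known density $\rho$ in \eqref{samples}, and we have not shown that either can be dispensed with. We have not determined $\mathcal R_M^{\rm obs}(\Theta_{1/2})$ for $d=1$. Our upper bounds also do not cover starting points taken along trajectories, a step $T$ tending to zero, or the degenerate anisotropic noise of runaway electron models.

\end{document}
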